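# Coin Tossing Is Nearly the Worst Case for Experts That Read Few Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

An arbitrary binary sequence is predicted under absolute loss, and the predictor is compared with the best expert in a fixed class. When the experts ignore the past, the minimax regret equals the expected regret on fair coin tosses. We ask what remains of this identity when an expert may read $k$ past bits before each prediction. If all experts read the same bits, we show that the minimax regret is at most $2^k$ times the coin-tossing regret, and that this constant is attained. If each expert chooses its own bits, adaptively and anywhere in the past, the factor is at most $C^k$ for a universal constant $C$. Neither bound depends on the horizon or on the number of experts. Within a factor of the same kind, the minimax regret is a classical Rademacher average along one random sequence. As an application, we show that for fixed $k$ the weighted majority bound has the right order for every finite class of stationary deterministic experts of this type.

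## 1 Introduction

A predictor has to guess the bits of a sequence $z\in\{-1,1\}^n$ one after another. In round $t$ it sees $z^{t-1}=(z_1,\dots,z_{t-1})$, announces $p_t\in[-1,1]$, and loses $|p_t-z_t|=1-p_tz_t$. (This is twice the loss in the equivalent $\{0,1\}$ formulation.) This paper studies how much more damage an adversary can do than a fair coin.

An *expert* $f$ is a sequence of functions $f_t:\{-1,1\}^{t-1}\to[-1,1]$, and a strategy $p$ of the predictor is an object of the same kind. We write $f_t(z)$ for $f_t(z^{t-1})$, and set
$$f(z)=(f_1(z),\dots,f_n(z)),\qquad M_f(z)=\langle f(z),z\rangle .$$
The cumulative loss of $f$ is $n-M_f(z)$, so the *minimax regret* of a class $\mathcal F$ is
$$V_n(\mathcal F)=\min_p\max_z\Big(\sup_{f\in\mathcal F}M_f(z)-M_p(z)\Big).$$
Let $Z$ and $U$ be independent and uniform on $\{-1,1\}^n$. We compare $V_n$ with two averages,
$$R_n(\mathcal F)=\mathbf E\sup_{f\in\mathcal F}\langle f(Z),Z\rangle,\qquad D_n(\mathcal F)=\mathbf E\sup_{f\in\mathcal F}\langle f(Z),U\rangle .$$
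The first is the expected regret of every predictor on fair coin tosses. The second is the ordinary Rademacher average of the random set $\mathcal F(Z)=\{f(Z):f\in\mathcal F\}$, to which empirical process theory applies directly.

For *static* experts, which ignore the past, $V_n=R_n=D_n$. This identity has its origin in Cover [8] and Cesa-Bianchi et al. [6]. Cesa-Bianchi and Lugosi [7] used it to bound the regret by covering numbers. For general experts they proved $V_n\ge R_n$, and they obtained a geometric lower bound under the hypothesis
$$D_n(\mathcal F)\le c\,R_n(\mathcal F).\tag{1}$$
They verified (1), for large $n$, for the full class of Markov experts of Feder, Merhav, and Gutman [11], by an argument particular to that class. Inequality (1) is a decoupling inequality for martingales in the supremum norm, a setting in which decoupling generally fails (see Cox and Veraar [9]).

Han, Rakhlin, and Sridharan [13] later bounded $V_n$ from above by a sequential Rademacher complexity, which involves a supremum over trees of histories. Block, Dagan, and Rakhlin [4] developed majorizing measure bounds for sequential complexities. These results do not compare the worst tree with a random sequence. In another direction, Drenska and Kohn [10] and Calder and Drenska [5] treat a fixed finite set of stationary Markov experts bounded away from $\pm1$. Under a nondegeneracy condition, their diffusion limit amounts to $V_n/R_n\to1$ as $n\to\infty$.

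Here the class and the horizon are arbitrary, and we restrict only how much an expert reads. We call $f$ a *$k$-query expert* if each $f_t$ is computed by a decision tree of depth at most $k$. That is, the expert inspects at most $k$ past bits, choosing each position in the light of the answers so far, and then predicts. The tree may depend on $f$ and $t$ in any way, so the class as a whole may read the entire past in every round. Static experts make no queries, and $k$-th order Markov experts make $k$. The autoregressive linear predictors of [7], whatever their order, form the convex hull of a set of one-query experts.

Our main result is that, for $k\ge1$, every class of $k$-query experts satisfies
$$R_n\le V_n\le C^kR_n,\qquad C^{-k}D_n\le V_n\le C^kD_n .\tag{2}$$
In particular, (1) always holds for such classes. Here and below, $C$ and $K$ denote universal constants whose values may change from line to line. The exponential dependence on $k$ cannot be avoided.

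Section 2 reduces the game to an adversary who either tosses or forces each bit. Section 3 finds the exact constant when the experts share their queries. Sections 4 and 5 prove (2), by bounding $V_n$ from above and $R_n$ from below by the same entropy functional. Section 6 treats stationary experts, including linear predictors. Section 7 shows the limits of the result.

## 2 Tossed bits and forced bits

A *source* is a pair $(X,\xi)$ of processes adapted to a filtration on a finite probability space, where $X_t\in\{-1,1\}$ and the $\xi_t\in[-1,1]$ are martingale differences. Define
$$S_n(\mathcal F)=\sup_{(X,\xi)}\ \mathbf E\sup_{f\in\mathcal F}\langle f(X),\xi\rangle .$$
This is a version of the sequential complexity of [13]. The sources $(Z,Z)$ and $(Z,U)$ show that $R_n,D_n\le S_n$.

None of $V_n,R_n,D_n,S_n$ changes when $\mathcal F$ is replaced by its convex hull. Each changes by at most $n\varepsilon$ when $\mathcal F$ is replaced by a finite subclass that is $\varepsilon$-dense in the supremum norm over the first $n$ rounds. We therefore assume in the proofs that $\mathcal F$ is finite.

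The following lemma comes from the usual backward induction (compare [6]).

**Lemma 1** *For any class $\mathcal F$ there is a source such that $\xi_t$ is a function of $X^t$, $\xi_t\in\{0,X_t\}$, and*
$$R_n(\mathcal F)\le V_n(\mathcal F)\le\mathbf E\sup_{f\in\mathcal F}\langle f(X),\xi\rangle\le S_n(\mathcal F).$$

**Proof.** Let $v_n(x)=\sup_fM_f(x)$ and
$$v_{t-1}(x^{t-1})=\min_{|p|\le1}\max_{x_t}\big(v_t(x^t)-px_t\big),$$
so that $V_n=v_0$. If $a=v_t(x^{t-1},1)$ and $b=v_t(x^{t-1},-1)$, then
$$v_{t-1}(x^{t-1})=\max\{a-1,\ b-1,\ (a+b)/2\}.$$
Thus $V_n$ is the value of the following control problem. In each round the adversary either tosses a fair coin, or pays one unit and forces the bit. At the end it receives $\sup_fM_f(X)$.

Always tossing gives $V_n\ge R_n$. For an optimal policy, put $\xi_t=X_t$ in tossed rounds and $\xi_t=0$ in forced rounds. The upper bound follows because $f_t(X)X_t-1\le0$ in every forced round. □

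**Remark.** For stationary experts it is convenient to let the adversary choose a prefix, which everyone sees and on which no loss is counted. We regard the prefix as extra rounds in which all experts predict $0$, so that it is random in $R_n$ and $D_n$. Lemma 1 remains true: average over prefixes for the lower bound, and force the worst prefix for the upper bound. The results of Sections 3–5 use $V_n$ only through Lemma 1, so they also hold for this version of the game.

## 3 Prediction with shared queries

We say that $\mathcal F$ has *$k$ shared queries* if for every $t$ and every $x^{t-1}$ there is a set $Q_t(x^{t-1})\subset\{1,\dots,t-1\}$ of at most $k$ positions with the following property: whenever $z$ agrees with $x$ on this set, $f_t(z)=f_t(x)$ for all $f\in\mathcal F$. Any class of $k$-th order Markov experts, stationary or not, is an example. The case $k=0$ of the next theorem is the identity for static experts.

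**Theorem 2** *If $\mathcal F$ has $k$ shared queries, then*
$$R_n(\mathcal F)\le V_n(\mathcal F)\le2^kR_n(\mathcal F).$$
*For every $n>k$ there is such a class of two experts with $V_n=2^kR_n>0$.*

**Proof.** Let $(X,\xi)$ be the source of Lemma 1. We construct a sequence $Z$ that leans toward $X$ when $X$ is given, but is unconditionally a sequence of fair tosses.

Suppose that the law of $Z^{t-1}$ given $X$ has been defined. Let $E_t$ be the event that $Z$ agrees with $X$ on $Q_t(X^{t-1})$, and let $q_t=\mathbf P\{E_t\mid X\}$. Draw $Z_t\in\{-1,1\}$ with
$$\mathbf E[Z_t\mid X,Z^{t-1}]=\frac{2^{-k}}{q_t}\,\xi_t\,I_{E_t}.\tag{3}$$
To see that this is possible, recall that $\xi_i\in\{0,X_i\}$. Hence every earlier step has $\mathbf P\{Z_i=X_i\mid X,Z^{i-1}\}\ge1/2$. It follows that $q_t\ge2^{-k}$, so the right-hand side of (3) lies in $[-1,1]$.

By induction, the law of $Z^{t-1}$ given $X$ depends only on $X^{t-1}$, and so does $q_t$. In particular, $\mathbf E[\xi_t\mid X^{t-1},Z^{t-1}]=0$. Then (3) gives $\mathbf E[Z_t\mid Z^{t-1}]=0$, so $Z$ is uniform.

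On $E_t$ we have $f_t(Z)=f_t(X)$ for all $f\in\mathcal F$. Therefore
$$\mathbf E[f_t(Z)Z_t\mid X]=2^{-k}f_t(X)\xi_t .$$
Summing over $t$, we obtain
$$R_n\ge\mathbf E\sup_f\mathbf E[M_f(Z)\mid X]=2^{-k}\,\mathbf E\sup_f\langle f(X),\xi\rangle\ge2^{-k}V_n .$$

For the last statement, let both experts predict $1$ in the first $k$ rounds. In round $k+1$, one predicts $I_{\{z_1=\dots=z_k=1\}}$ and the other its negative. Afterwards both predict $0$. Then $R_n=2^{-k}$, while forcing $k$ ones and then tossing shows that $V_n\ge1$. □

**Remark.** Equality is not confined to classes of bounded regret. Repeat the construction on $m$ consecutive blocks of length $k+1$, allowing a separate choice of sign in each block. Then $V_n=m$ and $R_n=2^{-k}m$ for $n=m(k+1)$.

## 4 Chaining: an upper bound for private queries

When each expert has its own queries, there is no small common set on which to match $X$, and the construction above breaks down. We pass instead through a measure of the size of $\mathcal F$.

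Let $\phi(x)=\min\{1,x^2\}$. For $s>0$ and vectors $a,b$, put
$$d_s(a,b)=\sum_t\phi\big((a_t-b_t)/s\big).$$
Note that $d_s(a,c)\le2d_s(a,b)+2d_s(b,c)$. For a finitely supported probability $\lambda$ on a Euclidean space, define
$$\Lambda_s(\lambda)=-\sum_a\lambda(a)\ln\sum_b\lambda(b)e^{-d_s(a,b)},\qquad\Gamma(\lambda)=\sum_ss\,\Lambda_s(\lambda).$$
Sums over $s$ always run over the powers $2^j$, $j\in\mathbb Z$. One may think of $\Lambda_s(\lambda)\ge0$ as the entropy of $\lambda$ at resolution $s$. The functional $\Gamma$ is a variant of the rate-distortion integral of Liu and Zadik [15].

For a finitely supported probability $\mu$ on $\mathcal F$, let $\mu_z$ be the law of $f(z)$ when $f\sim\mu$. Set
$$\Gamma_n(\mathcal F)=\sup_\mu\mathbf E\,\Gamma(\mu_Z).$$
This quantity looks at the experts only along a uniform random sequence. Nevertheless, it controls every source.

**Theorem 3** *For any class $\mathcal F$ of $k$-query experts, $S_n(\mathcal F)\le68\cdot4^k\,\Gamma_n(\mathcal F)$.*

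We write $\mathrm{KL}$ for relative entropy. We repeatedly use the variational formula
$$-\ln\sum_\theta\rho(\theta)e^{-c(\theta)}=\min_{\rho'}\Big(\mathrm{KL}(\rho'\|\rho)+\sum_\theta\rho'(\theta)c(\theta)\Big),\tag{4}$$
in which the minimum is attained by the Gibbs law $\rho'\propto\rho e^{-c}$.

The proof of the theorem needs a chaining bound. It combines chaining with relative entropy, as in Audibert and Bousquet [2], with Talagrand's device of cutting a chain at its first large jump (see [3, Section 3]). For related sequential bounds, see [4].

**Lemma 4** *On a finite filtered probability space, let $\xi_t\in[-1,1]$ be martingale differences. Let $\rho$ be a probability on a finite set $\Theta$, and let $g^\theta$ be a predictable process for each $\theta\in\Theta$. Then every random vector $a\in\mathbb R^n$, adapted or not, satisfies*
$$\mathbf E\langle a,\xi\rangle\le17\sum_ssL_s,\qquad\text{where}\quad L_s=\mathbf E\Big[-\ln\sum_\theta\rho(\theta)e^{-d_s(a,g^\theta)}\Big].$$

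**Proof.** Take a power of two $s_0$ exceeding all values of the $|a_t|$, and let $s_j=2^{-j}s_0$ for $j\le m$. Given the sample point $\omega$, draw $\theta_1,\dots,\theta_m$ independently, with $\theta_j$ from the Gibbs law $\rho_j$ for the cost $d_{s_j}(a,g^\theta)$. Write $g^j=g^{\theta_j}$, $g^0=0$, and $\kappa_j=\mathbf E\,\mathrm{KL}(\rho_j\|\rho)$. By (4),
$$\kappa_j+\mathbf E\,d_{s_j}(a,g^j)=L_{s_j},\qquad 1\le j\le m.\tag{5}$$
Define $u^0=0$ and $u^j=u^{j-1}+\Delta^j$, where $\Delta^j_t$ is $g^j_t-u^{j-1}_t$ clipped to $[-3s_j,3s_j]$.

For fixed $\theta_1,\dots,\theta_j$, the process $\Delta^j$ is predictable. If the $\theta_i$ were drawn from $\rho$, independently of each other and of $\omega$, Hoeffding's lemma would give
$$\mathbf E\exp\Big(\frac{\langle\Delta^j,\xi\rangle}{s_j}-\frac{\|\Delta^j\|_2^2}{2s_j^2}\Big)\le1 .$$
The actual law of $(\omega,\theta_1,\dots,\theta_j)$ has relative entropy $\kappa_1+\dots+\kappa_j$ with respect to that product law. So (4) yields
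$$\mathbf E\langle\Delta^j,\xi\rangle\le s_j(\kappa_1+\dots+\kappa_j)+\frac{\mathbf E\|\Delta^j\|_2^2}{2s_j}.\tag{6}$$

Next, fix $t$ and put $e_j=\phi((a_t-g^j_t)/s_j)$. We claim that
$$|a_t-u^m_t|+\sum_{j=1}^m\frac{(\Delta_t^j)^2}{2s_j}\le s_m+17\sum_{j=0}^ms_je_j.\tag{7}$$
Let $i\ge1$ be the first index with $|a_t-g^i_t|>s_i$, or $i=m+1$ if there is none. No clipping occurs for $1\le j<i$. For these $j$ we have $u^j_t=g^j_t$ and
$$\frac{(\Delta^j_t)^2}{2s_j}\le s_je_j+2s_{j-1}e_{j-1}.$$
If $i=m+1$, then $|a_t-u_t^m|\le s_m$, and (7) follows. Otherwise $e_i=1$. The terms with $j\ge i$ then add up to at most $9s_i$, and $|a_t-u^m_t|\le s_{i-1}+6s_i=8s_i$. This proves (7).

Finally, write $a=(a-u^m)+\sum_j\Delta^j$ and use $\sum_{j\ge i}s_j\le2s_i$. From (5)–(7),
$$\mathbf E\langle a,\xi\rangle\le17\sum_{j=1}^ms_jL_{s_j}+ns_m+\frac{17\,\mathbf E\|a\|_2^2}{s_0}.$$
Let $m\to\infty$ and then $s_0\to\infty$. □

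**Proof of Theorem 3.** Fix a source $(X,\xi)$. Let $F$ be an expert maximizing $\langle f(X),\xi\rangle$, and let $\mu$ be its law. We recover the predictions along $X$ from those along several sequences, each of which is uniform. The device is the one used for local correction of low-degree polynomials (see Alon et al. [1]).

Let $w_1,\dots,w_n$ be independent uniform elements of $\mathbb F_2^{2k+1}$, independent of the source. Adjoin them to the initial $\sigma$-algebra; the $\xi_t$ remain martingale differences. For each of the $r=2^{2k+1}-1$ nonzero vectors $\alpha\in\mathbb F_2^{2k+1}$, define
$$Z^\alpha_t=(-1)^{\alpha\cdot w_t}X_t .$$
Each $Z^\alpha$ is adapted, uniform, and independent of $F$.

In round $t$, two experts $f,g$ together query at most $2k$ positions of $X$. Some nonzero $\alpha$ is orthogonal to the corresponding vectors $w_i$, and this $Z^\alpha$ agrees with $X$ at all those positions. Hence
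$$|f_t(X)-g_t(X)|\le\max_\alpha|f_t(Z^\alpha)-g_t(Z^\alpha)|\qquad\text{for all }f,g\in\mathcal F.\tag{8}$$

Take $\Theta=\mathcal F^r$ and $\rho=\mu^{\otimes r}$. Given $\theta=(\theta^\alpha)_\alpha$ and $t$, choose $f\in\mathcal F$ minimizing $\max_\alpha|f_t(Z^\alpha)-\theta^\alpha_t(Z^\alpha)|$, with ties broken in a fixed order. Set $g^\theta_t=f_t(X)$. This defines a predictable process. By (8), the triangle inequality, and minimality,
$$|F_t(X)-g^\theta_t|\le2\max_\alpha|F_t(Z^\alpha)-\theta_t^\alpha(Z^\alpha)| .$$
Consequently,
$$d_s(F(X),g^\theta)\le\sum_\alpha d_{s/2}\big(F(Z^\alpha),\theta^\alpha(Z^\alpha)\big).$$
Apply Lemma 4 with $a=F(X)$. Since $\rho$ is a product measure and $F$ is independent of each $Z^\alpha$, the last inequality gives $L_s\le r\,\mathbf E\Lambda_{s/2}(\mu_Z)$. Thus $\mathbf E\langle F(X),\xi\rangle\le34r\,\mathbf E\,\Gamma(\mu_Z)$, and $34r\le68\cdot4^k$. □

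## 5 Lower bounds

We now show that the same functional bounds both averages from below.

**Theorem 5** *For any class $\mathcal F$, $\Gamma_n(\mathcal F)\le KD_n(\mathcal F)$. If $\mathcal F$ consists of $k$-query experts, $k\ge1$, then also*
$$\Gamma_n(\mathcal F)\le C^kR_n(\mathcal F).$$

The difficulty in the second inequality is that the same bits serve as history and as outcomes. We regard $M_f$ as a multilinear polynomial and linearize it. Its partial derivatives are
$$\partial_tM_f(z)=f_t(z)+\sum_{\tau>t}z_\tau\,\partial_tf_\tau(z).\tag{9}$$
The proof has three parts. Lemma 6 is a lower bound for linear processes. Lemma 7 shows that the sum in (9) cannot systematically cancel the first term. Lemma 8 controls the error of linearization.

For a finite set $T\subset\mathbb R^m$, let $b(T)=\mathbf E\max_{a\in T}\langle a,U\rangle$, with $U$ uniform on $\{-1,1\}^m$. We use the theorem of Bednorz and Latała [3, Theorem 1.1], combined with Talagrand's majorizing measure theorem [17] in the form [3, (1)]. Together they state the following, with $\beta=Kb(T)$. Every $a\in T$ has a decomposition $a=a'+a''$, and there are maps $\pi_j:T\to\mathbb R^m$, with $\pi_0$ constant and $\pi_j$ taking at most $2^{2^j}$ values, such that
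$$\|a'\|_1\le\beta,\qquad\sum_{j\ge0}2^{j/2}\|a''-\pi_j(a)\|_2\le\beta\qquad\text{for all }a\in T.\tag{10}$$

We need a version in which the law of the index is prescribed. Such a version is due to Liu and Zadik [15]. For completeness we derive it for our functional from (10), using the lifting argument of Liu [14].

**Lemma 6** *For any finitely supported probability $\lambda$ on $\mathbb R^n$, there is a coupling of $A\sim\lambda$ with a uniform $U\in\{-1,1\}^n$ such that $\Gamma(\lambda)\le K\,\mathbf E\langle A,U\rangle$.*

**Proof.** We first show that, in any dimension,
$$\Gamma(\lambda)\le Kb(T)\quad\text{whenever }\lambda\text{ is supported on }T.\tag{11}$$
We may assume $|T|>1$, so that $\beta>0$. Put $r_j(a)=\|a''-\pi_j(a)\|_2$. Given $s$, let $J=J_s(a)$ be the least $j$ with $r_j(a)\le s2^{j/2}$, and let $\pi(a)=\pi_J(a)$. In (4), take for $\rho'$ the law $\lambda$ conditioned on $\{\pi=\pi(a)\}$. Writing $H$ for Shannon entropy, we get
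$$\Lambda_s(\lambda)\le H(\pi(A))+4\,\mathbf Ed_s(A,\pi(A))\le H(\pi(A))+8\,\mathbf Ed_s(A',0)+\frac{8\,\mathbf Er_J(A)^2}{s^2}.$$

If $s\ge\beta$, then $J=0$, the entropy vanishes, and the last term is at most $8\beta^2/s^2$. If $s<\beta$, encode $J$ with $J+1$ bits and then $\pi_J(A)$ with $2^J$ bits. This gives $H(\pi(A))\le2\,\mathbf E2^J$, while the last term is at most $8\,\mathbf E2^J$.

By the definition of $J$, we have $2^J\le1+\sum_j2^jI_{\{s<2^{-j/2}r_j\}}$. Hence (10) gives
$$\sum_{s<\beta}s2^{J_s(a)}\le4\beta,\qquad\sum_ss\,d_s(a',0)\le4\|a'\|_1\le4\beta .$$
Also $\sum_{s\ge\beta}\beta^2/s\le2\beta$. Adding these estimates proves (11).

Now let $\gamma$ be the maximum of $\mathbf E\langle A,U\rangle$ over all couplings. Draw $A_1,\dots,A_N$ independently from $\lambda$, and let $\tau$ be their empirical distribution. Their conditional law $\lambda^\tau$ given $\tau$ is supported on the set $T_\tau\subset\mathbb R^{nN}$ of rearrangements of the sample. Since $d_s$ is additive over coordinates and $\lambda^{\otimes N}\ge\mathbf P\{\tau\}\lambda^\tau$,
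$$N\Lambda_s(\lambda)=\Lambda_s(\lambda^{\otimes N})\le H(\tau)+\mathbf E\Lambda_s(\lambda^\tau).\tag{12}$$
Here $H(\tau)=O(\ln N)$ for fixed $\lambda$.

Take uniform sign vectors $U_1,\dots,U_N$, independent of each other and of the sample. Let $\sigma$ be a permutation maximizing $\sum_i\langle A_{\sigma(i)},U_i\rangle$. For an independent uniform index $i$, the pair $(A_{\sigma(i)},U_i)$ is a coupling of $\lambda$ with the uniform law. Therefore $\mathbf Eb(T_\tau)\le N\gamma$.

Multiply (12) by $s/N$, sum over any finite set of scales, apply (11) to $\lambda^\tau$, and let $N\to\infty$. We obtain $\Gamma(\lambda)\le K\gamma$. □

The next lemma is the main step. It says that cancellation in many coordinates of (9) can be arranged only at a proportional cost in relative entropy. The conditioning at the end of its proof is a familiar way of making a high-entropy law locally close to uniform (compare Göös et al. [12]).

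**Lemma 7** *Let $k\ge1$. For each $t$, let $h_t$ be a real function of $z^{t-1}$ computed by a decision tree of depth at most $2k$, and let $M_h(z)=\sum_th_t(z)z_t$. If $Y\in\{-1,1\}^n$ has an arbitrary law $\nu$, then*
$$\mathbf E\sum_t\phi(h_t(Y))\le C^k\Big(\mathbf E\sum_t\phi(\partial_tM_h(Y))+\mathrm{KL}(\nu\|\mathrm{unif})\Big).$$

**Proof.** Put
$$\eta=2^{-4k-1},\qquad p=(\eta/36)^2,\qquad\delta=\eta p/32 .$$
We prove a more general statement. Suppose that $\nu$ is supported on a subcube obtained by fixing the coordinates in a set $Q$. Let $\kappa$ be the relative entropy of $\nu$ with respect to the uniform law on that subcube. Then, omitting the argument $Y$,
$$\mathbf E\sum_t\phi(h_t)\le\frac1\delta\,\mathbf E\sum_t\phi(\partial_tM_h)+4^k\Big(|Q|+\frac{2\kappa}\delta\Big).\tag{13}$$
The lemma is the case $Q=\emptyset$.

Call $\nu$ *spread* if every assignment to at most $4k$ coordinates outside $Q$ has probability at least $\eta$. Assume first that $\nu$ is spread, and let $\|\cdot\|$ denote the maximum of the absolute value over the subcube. Any function $g$ computed by a tree of depth at most $4k$ then satisfies
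$$\mathbf Eg^2\ge\eta\|g\|^2,\tag{14}$$
as one sees by considering a leaf where the maximum is attained. This applies to $h_t$. It also applies to $\partial_th_\tau$, which is half the difference of two restrictions of $h_\tau$.

For $\tau\notin Q$, let $m_\tau=\mathbf E[Y_\tau\mid Y^{\tau-1}]$. The chain rule and Pinsker's inequality give
$$\sum_{\tau\notin Q}\mathbf Em_\tau^2\le2\kappa.$$
Say that $\tau$ *reads* $t$ if $h_\tau$ depends on $z_t$. Each $\tau$ reads fewer than $4^k$ indices. Call $t$ *good* if no $\tau\in Q$ reads it and
$$\sum_{\tau\text{ reads }t}\mathbf Em_\tau^2\le\delta .$$
At most $4^k(|Q|+2\kappa/\delta)$ indices are not good. Since $\phi\le1$, it is enough to show that each good $t$ satisfies
$$\mathbf E\phi(\partial_tM_h)\ge\delta\,\mathbf E\phi(h_t).\tag{15}$$

Fix a good $t$. In what follows, sums run over the $\tau$ that read $t$. Put $v_\tau=\partial_th_\tau$ and $\sigma^2=\|h_t\|^2+\sum_\tau\|v_\tau\|^2$; we may assume $\sigma>0$. By (9), $\partial_tM_h=W+B$, where
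$$W=h_t+\sum_\tau(Y_\tau-m_\tau)v_\tau,\qquad B=\sum_\tau m_\tau v_\tau .$$
The Cauchy–Schwarz inequality gives $\mathbf EB^2\le\delta\sigma^2$. Each $v_\tau$ is a function of $Y^{\tau-1}$, and $\tau>t$, so the terms of $W$ are orthogonal. By (14),
$$\mathbf EW^2=\mathbf Eh_t^2+\sum_\tau\mathbf E\big[(1-m_\tau^2)v_\tau^2\big]\ge(\eta-\delta)\sigma^2\ge\eta\sigma^2/2 .$$
The Hoeffding–Azuma inequality gives $\mathbf P\{|W-h_t|>u\}\le2e^{-u^2/(2\sigma^2)}$. Hence $\mathbf E(W-h_t)^4\le16\sigma^4$ and $\mathbf EW^4\le81\sigma^4$.

By the Paley–Zygmund and Chebyshev inequalities,
$$\mathbf P\Big\{|W|\ge\frac{\sqrt\eta\,\sigma}2\Big\}\ge p,\qquad\mathbf P\Big\{|B|\ge\frac{\sqrt\eta\,\sigma}4\Big\}\le\frac{16\delta}\eta=\frac p2 .$$
So $|\partial_tM_h|\ge\sqrt\eta\,\sigma/4$ with probability at least $p/2$, and
$$\mathbf E\phi(\partial_tM_h)\ge\frac p2\cdot\frac\eta{16}\,\phi(\sigma)=\delta\phi(\sigma).$$
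Since $|h_t|\le\sigma$, this proves (15). Thus (13) holds for spread laws.

For general $\nu$ we use induction on the number of coordinates outside $Q$. If there are none, $\nu$ is spread. If $\nu$ is not spread, some assignment to a nonempty set $Q'$ of at most $4k$ free coordinates has probability less than $\eta$, whereas its uniform probability is at least $2\eta$. By Pinsker's inequality, the marginal on $Q'$ has relative entropy at least $2\eta^2$.

Condition on the coordinates in $Q'$. This increases $|Q|$ by at most $4k$ and, by the chain rule, decreases $\kappa$ on average by at least $2\eta^2$. Since $4\eta^2/\delta\ge4k$, the average of $|Q|+2\kappa/\delta$ does not increase. Averaging the induction hypothesis over the conditional laws gives (13). □

Comparing a polynomial with $\langle\nabla M_f(Z),U\rangle$ is known as one-block decoupling (O'Donnell and Zhao [16]). Such inequalities concern norms, whereas $R_n$ contains no absolute value. The prescribed law in Lemma 6 allows us to use the following one-sided substitute.

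**Lemma 8** *Let $\mathcal F$ be a class of $k$-query experts. Let $Z,U$ be independent and uniform, and let $F$ be a random element of $\mathcal F$ that is independent of $Z$ (though not necessarily of the pair $(Z,U)$). Then*
$$\mathbf E\langle\nabla M_F(Z),U\rangle\le3(k+1)^2\sqrt{R_n(\mathcal F)\,S_n(\mathcal F)} .$$

**Proof.** A tree of depth $k$ computes a polynomial of degree at most $k$. Hence
$$\psi(x)=\mathbf EM_F\big((1-x)Z+xU\big)$$
is a polynomial of degree at most $d=k+1$.

For $x\in[0,1]$, form $Z^x$ by replacing each $Z_t$ with $U_t$ with probability $x$, using fresh independent randomness. Then $Z^x$ is uniform, and $\psi(x)=\mathbf EM_F(Z^x)$ by multilinearity. Since $(Z,-Z)$ is a source, it follows that
$$-S_n\le\psi(x)\le R_n\le S_n\qquad\text{on }[0,1].$$

For each fixed $f$ we have $\mathbf EM_f(Z)=0$. We also have $\mathbf E[Z_t\,\partial_tM_f(Z)]=0$, because $\partial_tM_f$ does not depend on $z_t$. As $F$ is independent of $Z$,
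$$\psi(0)=0,\qquad\psi'(0)=\mathbf E\langle\nabla M_F(Z),U\rangle .$$
Markov's inequality for polynomials states that $\max|P'|\le2d^2\max|P|$ on $[0,1]$ if $P$ has degree at most $d$. Applied twice, it gives $|\psi''|\le4d^4S_n$. By Taylor's formula,
$$\psi'(0)\le\frac{R_n}x+2d^4S_nx\qquad\text{for }0<x\le1.$$
Take $x=d^{-2}\sqrt{R_n/S_n}$, or let $x\to0$ if $R_n=0$. □

**Proof of Theorem 5.** The first inequality follows by applying (11) to $\mu_z$ and averaging over $z$.

For the second, fix $\mu$, and let $\mu'_z$ be the law of $\nabla M_f(z)$ when $f\sim\mu$. We first compare $\mu_Z$ and $\mu'_Z$ at a fixed scale $s$. Draw $F\sim\mu$ independently of $Z$. Given $(F,Z)$, draw $G$ from the Gibbs law
$$\rho_{F,Z}(g)\propto\mu(g)\exp\big(-d_s(\nabla M_F(Z),\nabla M_g(Z))\big),$$
and put $\kappa=\mathbf E\,\mathrm{KL}(\rho_{F,Z}\|\mu)$. By (4),
$$\begin{aligned}
\mathbf E\Lambda_s(\mu'_Z)&=\kappa+\mathbf Ed_s(\nabla M_F(Z),\nabla M_G(Z)),\\
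\mathbf E\Lambda_s(\mu_Z)&\le\kappa+\mathbf Ed_s(F(Z),G(Z)).
\end{aligned}$$

The number $\kappa$ is the relative entropy of the law of $(F,G,Z)$ with respect to $\mu\otimes\mu\otimes\mathrm{unif}$. So, by the chain rule, the conditional law $\nu_{F,G}$ of $Z$ given $(F,G)$ satisfies $\mathbf E\,\mathrm{KL}(\nu_{F,G}\|\mathrm{unif})\le\kappa$. Apply Lemma 7 conditionally on $(F,G)$, with $h=(F-G)/s$ and $\nu=\nu_{F,G}$. After averaging, we get
$$\mathbf E\Lambda_s(\mu_Z)\le C^k\,\mathbf E\Lambda_s(\mu'_Z).$$
Summing over the scales gives $\mathbf E\,\Gamma(\mu_Z)\le C^k\,\mathbf E\,\Gamma(\mu'_Z)$.

For each $z$, Lemma 6 provides a coupling of $F\sim\mu$ with a uniform $U$ such that
$$\Gamma(\mu'_z)\le K\,\mathbf E\langle\nabla M_F(z),U\rangle .$$
Draw $Z$ uniformly, and then draw $(F,U)$ from the coupling belonging to $Z$. The marginals of these couplings do not depend on $z$, so $F$ and $U$ are each independent of $Z$. Thus Lemma 8 applies. Taking the supremum over $\mu$ and then using Theorem 3, we obtain
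$$\Gamma_n\le C^k\sqrt{R_nS_n}\le C^k\sqrt{68\cdot4^k\,R_n\Gamma_n}.$$
Since $\Gamma_n\le KD_n<\infty$, the theorem follows. □

We can now state the main result in full.

**Theorem 9** *Let $k\ge1$, and let $\mathcal F$ be a class of $k$-query experts or the convex hull of such a class. Then, for every $n$,*
$$R_n\le V_n\le S_n\le C^kR_n\qquad\text{and}\qquad D_n\le S_n\le K4^kD_n .$$
*In particular, (2) holds, and so does (1) with $c=C^k$.*

**Proof.** Combine Lemma 1, Theorem 3, and Theorem 5, and recall that convex hulls do not affect these four quantities. □

Bounds for static experts now carry over to $k$-query experts. Let $N_2(T,r)$ be the number of Euclidean balls of radius $r$ needed to cover $T$.

**Corollary 10** *For any class $\mathcal F$ of $k$-query experts, $k\ge1$,*
$$V_n(\mathcal F)\le K4^k\,\mathbf E\int_0^{\sqrt n}\sqrt{\ln N_2(\mathcal F(Z),r)}\,dr .$$
*If $\mathcal F$ contains the constant experts $1$ and $-1$, then also*
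$$V_n(\mathcal F)\ge C^{-k}\,\mathbf E\sup_{r>0}r\sqrt{\ln N_2(\mathcal F(Z),r)} .$$

**Proof.** For $T\subset[-1,1]^n$, Dudley's inequality gives $b(T)\le K\int_0^{\sqrt n}\sqrt{\ln N_2(T,r)}\,dr$. If $T$ contains $\pm(1,\dots,1)$, then $\sup_rr\sqrt{\ln N_2(T,r)}\le Kb(T)$ by [7, Theorems 3 and 5]. Apply these inequalities to $T=\mathcal F(Z)$, take expectations, and use Theorem 9. □

The upper bound needs covers along a typical sequence only. Those of [7] and [13] need covers over all histories and on the worst tree, respectively. The lower bound is that of [7, Theorem 11], with no decoupling hypothesis left to check.

## 6 Stationary experts and linear predictors

Call $f$ *stationary* if $f_t(z)=\varphi(z_{t-1},z_{t-2},\dots)$ for a fixed rule $\varphi$. We use the game with a prefix, long enough for all lags that occur. The distance between two stationary experts is the supremum norm of the difference of their rules. This is the metric of the chaining upper bound in [7, Theorem 7]. For $k$-query experts it also gives a lower bound, however long the lags are compared with $n$.

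**Theorem 11** *Let $k\ge1$. If $\mathcal F$ contains $N\ge2$ stationary $k$-query experts at pairwise distances at least $\varepsilon>0$, then for every $n$,*
$$V_n(\mathcal F)\ge C^{-k}\,\varepsilon\min\{n,\sqrt{n\ln N}\}.$$

**Proof.** We may assume that $\mathcal F$ consists of these $N$ experts. Let $\mu$ be uniform on them, and consider two distinct experts $f,g$.

The difference $f_t-g_t$ is computed by a tree of depth at most $2k$. Hence $|f_t(Z)-g_t(Z)|\ge\varepsilon$ with probability at least $4^{-k}$. This difference depends on a set $L$ of fewer than $2^{k+1}$ lags. A greedy choice gives at least $n4^{-k-1}$ rounds $t$ for which the sets $t-L$ are pairwise disjoint, and the differences in these rounds are independent. Using $1-e^{-x}\ge x/2$ on $[0,1]$, we find that for $s\ge\varepsilon$,
$$\mathbf Ee^{-d_s(f(Z),g(Z))}\le e^{-y},\qquad\text{where}\quad y=\frac{cn\varepsilon^2}{s^2},\quad c=\frac{16^{-k}}8 .$$
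By Jensen's inequality,
$$\mathbf E\Lambda_s(\mu_Z)\ge-\ln\Big(\frac1N+\Big(1-\frac1N\Big)e^{-y}\Big).$$
The right-hand side is concave in $y$ and vanishes at $y=0$. At $y=\ln N$ it equals $\ln\frac{N^2}{2N-1}\ge\frac13\ln N$. It is therefore at least $y/3$ whenever $y\le\ln N$.

Let $s^*=\varepsilon\max\{1,\sqrt{n/\ln N}\}$, and choose the power of two $s\in[s^*,2s^*)$. Then $y\le\ln N$, and
$$\Gamma_n(\mathcal F)\ge\frac{sy}3\ge\frac c6\,\varepsilon\min\{n,\sqrt{n\ln N}\}.$$
Theorem 5 and Lemma 1 complete the proof. □

In our normalization, the weighted majority bound for $N$ experts is $V_n\le\sqrt{2n\ln N}$ [7, Theorem 1], and always predicting $0$ gives $V_n\le n$. Distinct rules with values in $\{-1,1\}$ are at distance $2$. We conclude the following.

**Corollary 12** *For $k\ge1$, every class of $N\ge2$ distinct stationary $k$-query experts with values in $\{-1,1\}$ satisfies, for every $n$,*
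$$C^{-k}\min\{n,\sqrt{n\ln N}\}\le V_n(\mathcal F)\le\min\{n,\sqrt{2n\ln N}\}.$$

Thus, for fixed $k$, the order of the regret of such a class is determined by its cardinality alone.

For example, the autoregressive linear predictors of order $N$ form the convex hull of the one-query experts $f_t(z)=z_{t-i}$, $i=1,\dots,N$. Their minimax regret is therefore within universal constant factors of $\min\{n,\sqrt{n\ln N}\}$, for all $n\ge1$ and $N\ge2$. The same holds for any set of $N$ distinct lags. The lower bound proved in [7] for this class concerns the limit $n\to\infty$ with $N$ fixed.

## 7 Conclusion and remarks

For experts that read a bounded number of bits per round, the minimax regret is proportional to the amount by which the class overfits pure noise. It is also proportional to a classical Rademacher average. Two limitations of these statements are inherent.

First, each factor $C^k$ in (2) must be at least $2^k$. The two experts in Theorem 2 have $V_n=1$ and $R_n=D_n=2^{-k}$. For the remaining comparison, take $n=k+1$ and, for each $x\in\{-1,1\}^{k+1}$, the expert
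$$f^x_t(z)=-2^{-k}x_t\prod_{i<t}(1+x_iz_i).$$
Then $M_{f^x}(z)=2^{-k}\big(1-\prod_t(1+x_tz_t)\big)\le2^{-k}$, so $R_n\le V_n\le2^{-k}$. On the other hand, the choice $x=(Z_1,\dots,Z_k,-U_{k+1})$ shows that $D_n\ge1$. So the constant in (1) must also be exponential in general, although it is universal for the full Markov class when $n$ is large [7].

Second, the number of queries cannot be replaced by the polynomial degree. Let two experts predict $1$ in the first $n-1$ rounds, and $\pm(z_1+\dots+z_{n-1})/(n-1)$ in the last. Both have degree one, yet $V_n\ge1$ and $R_n\le(n-1)^{-1/2}$. Both are convex combinations of one-query experts, so Theorem 9 does not extend to arbitrary subsets of a convex hull.

We have not determined the best base $C$ for private queries, and the value given by our proof is far larger than $2$. We do not know whether private queries can produce a ratio $V_n/R_n$ above the exact value $2^k$ for shared ones. Also, our upper bounds concern the value of the game and do not provide an efficient predictor.
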